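# How Small Can the Online Duality Gap Be? Sharp Rates for Sparse Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap-safe screening discards features using a ball whose squared radius is a duality gap. Liang and Poon extended it to data streams by fixing each dual coordinate when its sample arrives. Their guarantees for the resulting online gap are at best of order $t^{-1/2}$. We ask how small any online algorithm can make this gap. The answer depends on when it has to be small: the optimal order is $\log T/T$ at one prescribed time, and $t^{-2/3}$ at all times. Both are cases of one summation test, which characterizes all achievable gap profiles up to constants. For the LASSO we also find the dependence on the sparsity $\kappa$, with no conditioning or non-degeneracy assumption. With $N$ tests among $T$ samples, the minimax cumulative gap is $\min\{N\kappa,(\kappa T)^{1/3}\}$ up to logarithms, and it is attained at linear cost per sample.

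## 1 Introduction

### 1.1 Background

We consider the regression problem
$$\min_{\beta\in\mathbb R^n}\ \big\{P(\beta)=F(\beta)+\lambda\Omega(\beta)\big\},\qquad F(\beta)=\mathbb E\,f_y(x^\top\beta),$$
accessed through independent samples $(x_t,y_t)$ from a compactly supported law $\Lambda$. Here $\lambda>0$ and $\Omega$ is a norm with dual norm $\Omega^D$. The standing assumption is:

**(H.1)** Each $f_y$ is nonnegative and convex with $L$-Lipschitz derivative, and $\sup_y f_y(0)\le\lambda B$ for some $B>0$.

All population and empirical minimizers then lie in $\mathcal B=\{\Omega\le B\}$. We write $\beta^\star$ for a minimizer of $P$, $P^\star=P(\beta^\star)$, and $Z^\star=-\nabla F(\beta^\star)/\lambda$ for the dual certificate.

#### 1.1.1 Screening with a gap computed online

Safe screening (El Ghaoui et al., 2010) removes features that are provably inactive. Gap-safe rules (Ndiaye et al., 2017) do so using a primal-dual pair, and building the dual point takes a pass over the data. Liang and Poon (2021) avoid this pass by using the derivatives $\theta_t=f'_{y_t}(x_t^\top\beta_t)$ that a stochastic method computes anyway. Their squared radius is proportional to a residual $R_t$, the online gap plus a penalty for dual infeasibility.

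Their bounds on both parts of $R_t$ involve the $\ell_2$-norm of the averaging weights, which is at least $t^{-1/2}$. The computable certificates of Lan et al. (2012) for stochastic mirror descent have the same order. An offline solver can make the gap zero. We ask what must be paid for never revising a dual coordinate.

### 1.2 Our contributions

**(i)** For a fixed problem with curvature, we characterize every achievable profile $t\mapsto\mathbb ER_t$ (Theorem 3.2). The lower bound holds even for algorithms that know $\Lambda$. The upper bound takes one proximal step per sample.

**(ii)** If the residual must be small at all times, its optimal order is the $\ell_3$-norm of the weights. For uniform weights this is $t^{-2/3}$, and Prox-SGD with step-size $t^{-2/3}$ attains it. At a single prescribed time the optimal order is $\log T/T$. The safe radius thus improves from $t^{-1/4}$ to $t^{-1/3}$ and $\sqrt{\log T/T}$ respectively.

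**(iii)** For the LASSO with an arbitrary bounded design, we give an $O(n)$-per-sample algorithm and a lower bound that match in the sparsity, the horizon and the number of tests, up to logarithms (Theorem 4.1).

**Remark 1.1 (Related work).** Choosing dual coordinates irrevocably is a form of online resource allocation. There, logarithmic regret at a known horizon is well understood (Lueker, 1998; Bray, 2019; Li and Ye, 2022). Among first-order methods, Ma et al. (2024) obtain $O(\log^2T)$ by infrequent re-solving. Gao et al. (2025) obtain $O(T^{1/3})$ under quadratic growth, by learning a starting point and then using a constant step-size. We borrow both ideas. A cube-root balance between control and fluctuation also appears in queue pricing (Kim and Randhawa, 2018). To our knowledge, the characterization of all profiles and the sparsity-optimal bounds without a growth condition are new.

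Section 4 uses an inverse-covariance energy due to Flammarion and Bach (2017). Aolaritei et al. (2026) give confidence sequences of order $\log\log t/t$ for SGD. These hold with high probability and need the strong convexity modulus, whereas the bound given by $R_t$ holds on every sample path.

**Paper organization.** Section 2 defines and decomposes the residual. Section 3 treats a fixed problem, and Section 4 treats the LASSO uniformly over designs. Proofs are in the appendix.

## 2 The online duality gap

### 2.1 Online objectives and certificate

Fix weights $0<\omega_1\le\omega_2\le\cdots$, and put
$$W_t=\sum_{s\le t}\omega_s,\qquad \eta_s^{(t)}=\omega_s/W_t,\qquad \mu_t=\omega_t/W_t .$$
This covers the recursive averages with $\mu_t=t^{-w}$, $0<w\le1$, since then $\omega_t/\omega_{t-1}=(t-1)^w/(t^w-1)\ge1$. *Uniform weights* means $\omega_t=1$.

Let $\mathcal F_0$ contain the algorithm's randomness and any independent burn-in sample. Let $\mathcal F_t$ add the first $t$ samples, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. A dual sequence $(\theta_t)$ is *causal* if $\theta_t$ is $\mathcal F_t$-measurable. With $f_s=f_{y_s}$, define
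$$\bar F^{(t)}(\beta)=\sum_{s\le t}\eta^{(t)}_sf_s(x_s^\top\beta),\qquad \bar P^{(t)}=\bar F^{(t)}+\lambda\Omega,\qquad \bar Z_t=-\frac1\lambda\sum_{s\le t}\eta_s^{(t)}\theta_sx_s,$$
$$\mathrm{Gap}_t(\beta)=\bar P^{(t)}(\beta)+\sum_{s\le t}\eta_s^{(t)}f_s^*(\theta_s),\qquad v_t=(\Omega^D(\bar Z_t)-1)_+ .$$
The *residual*, and its value at the best anchor points, are
$$R_t(\bar\beta,\hat\beta)=\mathrm{Gap}_t(\bar\beta)+\bar P^{(t)}(\hat\beta)\,v_t,\qquad R_t=\min_{\bar\beta,\hat\beta}R_t(\bar\beta,\hat\beta).$$

For the $\ell_1$-norm, the rule of Liang and Poon (2021, Section 3.2) discards feature $j$ when
$$1-|\bar Z_{t,j}|>\lambda^{-1}\Big(2L\,R_t(\bar\beta,\hat\beta)\sum_{s\le t}\eta_s^{(t)}x_{s,j}^2\Big)^{1/2}.$$
It is safe for $\bar P^{(t)}$. Our lower bounds concern $R_t$. Algorithms 1 and 2 control the larger quantity $R_t(a,0)$ for an anchor $a$ fixed after burn-in, which can be maintained online in $O(n)$ memory.

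### 2.2 Decomposition of the residual

Let $\beta^{(t)}$ minimize $\bar P^{(t)}$, and set
$$Q_t(\beta)=\sum_{s\le t}\eta_s^{(t)}\big[f_s(x_s^\top\beta)+f_s^*(\theta_s)-\theta_sx_s^\top\beta\big],$$
$$U_t=\lambda\langle\bar Z_t-Z^\star,\beta^\star\rangle,\qquad \delta_t=\bar P^{(t)}(\beta^\star)-\bar P^{(t)}(\beta^{(t)}),$$
$$p_s(b)=f_s(x_s^\top b)+\lambda\Omega(b),\qquad l_s(b)=\theta_sx_s^\top b+\lambda\Omega(b).$$

**Lemma 2.1.** *For every dual sequence,*
$$Q_t(\beta)\ge\frac1{2L}\sum_{s\le t}\eta_s^{(t)}\big(\theta_s-f_s'(x_s^\top\beta)\big)^2,\tag{1}$$
$$Q_t(\beta^{(t)})+\bar F^{(t)}(\beta^{(t)})\,v_t\le R_t,\qquad Q_t(\beta^\star)-U_t\le R_t+\delta_t.\tag{2}$$
*If $\theta_s=f_s'(x_s^\top\beta_s)$ for all $s$, then for every $a$,*
$$W_tR_t(a,0)\le\sum_{s\le t}\omega_s[p_s(a)-p_s(\beta_s)]+\max_{b\in\mathcal B}\sum_{s\le t}\omega_s[l_s(\beta_s)-l_s(b)].\tag{3}$$

The ideal choice $\theta_s^\star=f_s'(x_s^\top\beta^\star)$ makes $Q_t(\beta^\star)$ vanish, but leaves $W_tU_t$ a random walk. Confining that walk requires moving away from $\theta_s^\star$, at the quadratic cost (1). The rates below come from this trade-off.

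## 3 Sharp rates for a fixed problem

We first state the characterization, then apply it to particular schedules, and finally treat Prox-SGD. Throughout this section we add two assumptions.

**(H.2)** $H=\mathbb E xx^\top$ is positive definite, and $f_y$ is strongly convex on each bounded interval, uniformly in $y$.

**(H.3)** The variable $f_y'(x^\top\beta^\star)\,x^\top\beta^\star$ is not almost surely constant.

The squared and logistic losses meet the condition on $f_y$. By (H.2), $F$ is $\alpha$-strongly convex on $\mathcal B$ for some $\alpha>0$. Assumption (H.3) implies $\beta^\star\neq0$ and is used only for lower bounds. Constants $c,C>0$ depend on the problem, but not on the horizon, the weights or the profile.

### 3.1 Achievable profiles

**Definition 3.1.** A *profile* is a sequence $\rho_t\in[\omega_t,+\infty]$, $1\le t\le T$, with $\rho_T<\infty$. Its *windows* and *cost* are
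$$\ell_s=\min_{s\le t\le T}\Big\{\rho_t^2+\sum_{s<u\le t}\omega_u^2\Big\},\qquad J_t=\sum_{s\le t}\frac{\omega_s^3}{\ell_s}.$$

The value $\rho_t$ is a target for $W_t\mathbb ER_t$, and $\rho_t=\infty$ means that nothing is required at time $t$. Note that $\omega_s^2\le\ell_s\le\rho_s^2$ and $\ell_{s-1}=\min\{\rho_{s-1}^2,\ell_s+\omega_s^2\}$.

> **Algorithm 1 (Steered Prox-SGD).**
>
> 1. From $T$ burn-in samples, compute $a\in\mathcal B$ with $\mathbb E[P(a)-P^\star]\le C/T$.
> 2. Set $S_0=0$, $\ell_t'=\min\{\ell_t,T\omega_t^2\}$ and $\gamma_t=4\omega_t/(\alpha\ell_t')$.
> 3. For $t=1,\dots,T$, compute
> $$\beta_t=\operatorname*{argmin}_{b\in\mathcal B}\Big\{\frac{\|b-a\|^2}{2\gamma_t}-\langle S_{t-1},b\rangle+\omega_t\lambda\Omega(b)\Big\},$$
> $$\theta_t=f_t'(x_t^\top\beta_t),\qquad S_t=(\beta_t-a)/\gamma_t-\omega_t\theta_tx_t .$$

Step 1 is standard. If the stochastic subgradients have norm at most $G_0$, projected SGD with linearly weighted averaging has expected error at most $2G_0^2/(\alpha(T+1))$ (Lacoste-Julien et al., 2012). Step 3 is Prox-SGD with the iterate dilated about $a$ by the factor $\gamma_{t+1}/\gamma_t$ before each step.

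**Theorem 3.2.** *Let $\rho$ be a profile.*

*(i) If a causal sequence satisfies $W_t\mathbb ER_t\le\rho_t$ for all $t\le T$, then $J_t\le C\rho_t$ for all $t\le T$.*

*(ii) Algorithm 1 satisfies $W_t\mathbb ER_t(a,0)\le C(\rho_t+J_t)$ for all $t\le T$.*

Up to constants, a profile is therefore achievable if and only if $J_t\lesssim\rho_t$ for all $t$.

### 3.2 Screening schedules

**Corollary 3.3 (A test at every step).** *Algorithm 1 can achieve $\mathbb ER_t(a,0)\le C\|\eta^{(t)}\|_3$ for all $t\le T$. Conversely, for every causal sequence and every $t_0\le T$,*
$$\omega_T+\max_{t_0\le t\le T}W_t\mathbb ER_t\ \ge\ c\Big(\sum_{t=t_0}^T\omega_t^3\Big)^{1/3}.$$
*In particular, if $\mu_t=t^{-w}$, then $\limsup_t t^{2w/3}\,\mathbb ER_t\ge c$.*

For $N$ dividing $T$, let $\mathcal T_N=\{T/N,2T/N,\dots,T\}$. For real $N,T\ge1$, define
$$\varrho(N,T)=\begin{cases}N\log(eT/N^3),&N^3\le T,\\ T^{1/3},&N^3>T.\end{cases}$$

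**Corollary 3.4 (Equally spaced tests).** *For uniform weights and $T\ge C$,*
$$c\,\varrho(N,T)\le\inf_{\theta\text{ causal}}\ \max_{t\in\mathcal T_N}t\,\mathbb ER_t\le C\varrho(N,T),$$
*and Algorithm 1 attains the upper bound.*

Thus a guarantee at $T^{1/3}$ equally spaced times costs as much as a guarantee at every time.

### 3.3 Plain Prox-SGD

The rate at all times needs no burn-in, no horizon and no knowledge of $\alpha$.

**Proposition 3.5.** *Let $\gamma_t=\gamma t^{-q}$ with $\gamma>0$ and $0<q<1$. Let $\beta_1\in\mathcal B$, $\theta_t=f'_t(x_t^\top\beta_t)$ and*
$$\beta_{t+1}=\operatorname*{argmin}_{b\in\mathcal B}\big\{l_t(b)+\|b-\beta_t\|^2/(2\gamma_t)\big\}.$$
*For every anchor $\bar\beta\in\mathcal B$, possibly data-dependent,*
$$\mathbb ER_t(\bar\beta,0)\le C_{\gamma,q}\big(\gamma_t+\mu_t/\sqrt{\gamma_t}+\mathbb E[P(\bar\beta)-P^\star]\big).$$

**Remark 3.6 (The exponent $w$).** For $\mu_t=t^{-w}$, the choice $q=2w/3$ gives the optimal $\mathbb ER_t=O(t^{-2w/3})$. With the value $w=0.51$ used in the experiments of Liang and Poon, no algorithm beats $t^{-0.34}$ at all times.

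## 4 The LASSO with an arbitrary design

Now let $f_y(z)=\frac12(z-y)^2$, $\Omega=\|\cdot\|_1$, $\|x\|_\infty\le1$, $|y|\le1$, $\lambda\le1$ and $B=1/\lambda$, with uniform weights. We drop (H.2) and (H.3), so $H$ may be singular and $\beta^\star$ need not be unique. The certificate $Z^\star$ is still unique. Fix $\Delta\in(0,1]$ and measure sparsity by
$$\kappa=\max\big\{1,\ \#\{j:|Z_j^\star|\ge1-\Delta\}\big\}.$$

### 4.1 The procedure

For $A\subseteq\{1,\dots,n\}$, let $\mathcal V_A=\{0\}\cup\{\pm B\mathbf e_j:j\in A\}$, and let $\mathcal B_A$ be its convex hull. Call a function *simple* if it is a linear function plus a nonnegative multiple of $\|\cdot\|_1$. A simple function attains its minimum over $\mathcal B_A$ on $\mathcal V_A$.

For simple $\psi$ and $d\ge2$, the follow-the-leader routine $\mathrm{FTL}(\psi,d)$ reads $d$ samples and computes
$$z_s\in\operatorname*{argmin}_{b\in\mathcal V_A}\sum_{r<s}\big[(x_r^\top z_r-y_r)x_r^\top b+\psi(b)\big].$$
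It returns the mean of $z_s$ over $d/2<s\le d$.

Below, $\theta_t=x_t^\top\beta_t-y_t$, $\mathcal L_t=\sum_{s\le t}l_s$ and $X_t(b)=\mathcal L_t(a)-\mathcal L_t(b)$.

> **Algorithm 2.**
>
> **1. Working set.** On $T$ burn-in samples, run exponential weights over $\mathcal V_{\{1,\dots,n\}}$ with losses $l_s$ and the standard tuning, taking $\beta_s$ to be the weighted mean. With $\bar Z_T$ the certificate of this run, set $A=\{j:|\bar Z_{T,j}|\ge1-2\Delta/3\}$ and $k=\max\{1,|A|\}$.
>
> **2. Anchor.** On $T$ further burn-in samples, compute $a=\mathrm{FTL}(\lambda\|\cdot\|_1,T)$. Use Step 3a if $(kT\log(kT))^{1/3}\le Nk\log(2T/N)$, and Step 3b otherwise.
>
> **3a. Many tests.** Let $m=\max\{5B^2,(kT/\log^2(kT))^{1/3}\}$ and $h=2m\log m$. Use
> $$\beta_t=a+\sum_{b\in\mathcal V_A}q_t(b)(b-a),\qquad q_t(b)=\frac{e^{(X_{t-1}(b)-h)/m}}{1+\sum_{b'\in\mathcal V_A}e^{(X_{t-1}(b')-h)/m}} .$$
>
> **3b. Few tests.** In each block of length $\tau=T/N$, restart the clock and $\mathcal L$, and set $r_0=\tau$, $a_0=a$. While $r_j\ge4$, use $\beta_t=a_j$ for $d_j=\lfloor r_j/2\rfloor$ steps, and on those same samples compute
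> $$a_{j+1}=\mathrm{FTL}\big(\lambda\|\cdot\|_1+\mathcal L_{\tau-r_j}/r_j,\ d_j\big),\qquad r_{j+1}=r_j-d_j.$$
> Use $\beta_t=a$ for the at most three remaining steps.

The algorithm reads each sample once, in $O(n)$ operations, and uses $O(n)$ memory.

### 4.2 Minimax rates

**Theorem 4.1.** *(i) There is $C=C(\lambda,\Delta)$ such that, for every $\Lambda$ as above, every $T\ge C\log(2n)$ and every $N$ dividing $T$, Algorithm 2 satisfies*
$$\max_{t\in\mathcal T_N}t\,\mathbb ER_t(a,0)\le C\Big[\min\Big\{N\kappa\log\frac{2T}N,\ \big(\kappa T\log(\kappa T)\big)^{1/3}\Big\}+\kappa+\log(2n)\Big].$$

*(ii) Let $\lambda=1/4$ and $2\le\kappa\le n$. There is a law with $\kappa$ active features, and $Z_j^\star=0$ for all others, such that every causal sequence satisfies*
$$\max_{t\in\mathcal T_N}t\,\mathbb ER_t\ge c\,\kappa\,\varrho(N,T/\kappa^2)$$
*whenever $T\ge C\kappa^2$ and $N$ divides $T$. Here $c$ and $C$ are absolute.*

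**Remark 4.2.** Take $T\ge C\kappa^2$ and set aside the additive $\log(2n)$. The two bounds agree up to a constant when $N^3\kappa^2\le T^{0.9}$, up to $\log^{1/3}T$ when $N^3\kappa^2\ge T$, and up to $\log T$ in between.

## 5 Conclusion

The smallest online gap that can be guaranteed depends on the screening schedule, through the test $J_t\lesssim\rho_t$. For the LASSO, the optimal rates persist, up to logarithms, without any conditioning of the design.

Our lower bounds concern this residual, with weights and test times fixed in advance. They do not apply to every conceivable screening rule. As in Liang and Poon's rule, safety refers to the online objective $\bar P^{(t)}$, here formed from the samples after burn-in. We leave open the logarithmic factors in Remark 4.2 and the extension of Theorem 4.1(i) to the logistic loss.

## A Appendix

### A.1 Preliminary

**Proof of Lemma 2.1.** The conjugate $f_s^*$ is $1/L$-strongly convex, and $x_s^\top\beta\in\partial f_s^*(f_s'(x_s^\top\beta))$. This gives (1). By definition,
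$$\mathrm{Gap}_t(\beta)=Q_t(\beta)+\lambda\big(\Omega(\beta)-\langle\bar Z_t,\beta\rangle\big),\qquad R_t=R_t(\beta^{(t)},\beta^{(t)}).$$
The first inequality in (2) follows from $\langle\bar Z_t,\beta\rangle\le(1+v_t)\Omega(\beta)$. For the second, $\langle Z^\star,\beta^\star\rangle=\Omega(\beta^\star)$ gives $Q_t(\beta^\star)-U_t=\mathrm{Gap}_t(\beta^\star)\le R_t+\delta_t$.

For (3), use $f_s^*(\theta_s)=l_s(\beta_s)-p_s(\beta_s)$ and
$$\bar P^{(t)}(0)v_t\le\lambda Bv_t=\max_{b\in\mathcal B}\Big(-\sum_{s\le t}\eta_s^{(t)}l_s(b)\Big).\qquad\square$$

All lower bounds rest on the following estimate of the cost of confining a random walk.

**Lemma A.1.** *Let $Y_t=\sum_{s\le t}\omega_s(\xi_s+\zeta_s)$, where $\xi_s,\zeta_s$ are real, adapted and square integrable. Assume $|\xi_s|\le\bar\xi$, $\mathbb E_{s-1}\xi_s=0$ and $\mathbb E_{s-1}\xi_s^2\ge\sigma^2>0$. Suppose $\mathbb E|Y_t|\le\rho_t$ for a profile $\rho$, and put*
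$$c_s=\mathbb E(\mathbb E_{s-1}\zeta_s)^2+\frac{\omega_s^2}{\ell_s}\mathbb E\zeta_s^2.$$
*Then, for $1\le i\le t\le T$ and with $C=C(\sigma,\bar\xi)$,*
$$\sum_{s=i}^t\frac{\omega_s^2}{\ell_s}\le C\Big[\sum_{s=i}^tc_s+\frac{\rho_t}{\sqrt{\ell_t}}+\log_+\frac{\ell_t}{\ell_i}\Big].\tag{4}$$

**Proof.** Let $\phi(z)=\sqrt{1+z^2}-1$. It is convex, $0\le\phi(z)\le|z|$, and its first three derivatives are bounded by $1$ in absolute value. Define $c_0>0$ by
$$5c_0=\inf_z\Big\{\frac{\sigma^2}2\phi''(z)+\frac{z^2}{4\sqrt{1+z^2}}\Big\},$$
and let $K=\max\{1,\bar\xi^3/c_0,1/c_0\}$. Let $\tilde\ell_s$ be the windows of the profile $K\rho$. Then $\ell_s\le\tilde\ell_s\le K^2\ell_s$, and $\epsilon_s=\omega_s/\tilde\ell_s^{1/2}\le1/K$. Put
$$\ell_s^+=\tilde\ell_s(1+\epsilon_s^2),\qquad \phi_s=\mathbb E\phi\big(Y_s/\tilde\ell_s^{1/2}\big),\qquad\phi_s^-=\mathbb E\phi\big(Y_{s-1}/(\ell_s^+)^{1/2}\big).$$

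*One step of the walk.* Write $z=Y_{s-1}/\tilde\ell_s^{1/2}$ and drop the index $s$. Convexity and Taylor's formula give
$$\phi(z+\epsilon\xi+\epsilon\zeta)\ge\phi(z)+\epsilon(\xi+\zeta)\phi'(z)+\tfrac12\epsilon^2\xi^2\phi''(z)-\epsilon^3\bar\xi^3-\epsilon^2\bar\xi|\zeta|.$$
Since $\epsilon\le1$, we also have
$$\phi(z)-\phi\Big(\frac z{\sqrt{1+\epsilon^2}}\Big)\ge\frac{\epsilon^2z^2}{4\sqrt{1+z^2}}.$$
Taking expectations and using Young's inequality,
$$\phi_s-\phi_s^-\ge4c_0\epsilon_s^2-\epsilon_s\mathbb E|\mathbb E_{s-1}\zeta_s|-\epsilon_s^2\bar\xi\,\mathbb E|\zeta_s|\ge2c_0\epsilon_s^2-Cc_s.\tag{5}$$

*Change of scale.* For $s\ge2$, either $\tilde\ell_{s-1}=\ell_s^+$ or $\tilde\ell_{s-1}=K^2\rho_{s-1}^2<\ell_s^+$. In the second case $\mathbb E|Y_{s-1}|\le\tilde\ell_{s-1}^{1/2}/K$. So in both cases
$$\phi_{s-1}-\phi_s^-\le\frac1K\Big(1-\sqrt{\tilde\ell_{s-1}/\ell_s^+}\Big)\le\frac1{2K}\Big(\epsilon_s^2+\log\frac{\tilde\ell_s}{\tilde\ell_{s-1}}\Big).\tag{6}$$

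Sum (5) over $i\le s\le t$ and (6) over $i<s\le t$. As $\phi_i^-\ge0$,
$$c_0\sum_{s=i}^t\epsilon_s^2\le C\sum_{s=i}^tc_s+\phi_t+\frac1{2K}\log\frac{\tilde\ell_t}{\tilde\ell_i}.$$
Now $\phi_t\le\rho_t/\sqrt{\ell_t}$, and this ratio is at least $1$. Replacing $\tilde\ell$ by $\ell$ gives (4). $\square$

### A.2 Proofs of Section 3

**Proof of Theorem 3.2(i).** Let $\nu_t=\nabla\bar F^{(t)}(\beta^\star)-\nabla F(\beta^\star)$. Then $\nu_t\in\partial\bar P^{(t)}(\beta^\star)$ and $\mathbb E\|\nu_t\|^2\le C\|\eta^{(t)}\|_2^2\le C\mu_t$. Since $\beta^\star\ne0$, we have $F(0)>0$. By Chebyshev's inequality, the event
$$\mathcal E_t=\Big\{\sum_s\eta_s^{(t)}x_sx_s^\top\succeq H/2,\quad \bar F^{(t)}(0)\ge F(0)/2\Big\}$$
fails with probability at most $C\mu_t$. On $\mathcal E_t$, strong convexity on $\mathcal B$ gives $\delta_t\le C\|\nu_t\|^2$, and always $\delta_t\le C$. Hence $\mathbb E\delta_t\le C\mu_t$.

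Next we bound $v_t$. If $\beta^{(t)}\ne0$, then $\Omega^D(\nabla\bar F^{(t)}(\beta^{(t)}))=\lambda$. Together with $(f_y')^2\le2Lf_y$, this gives $\bar F^{(t)}(\beta^{(t)})\ge c$. On $\mathcal E_t$ the same bound holds when $\beta^{(t)}=0$. So (2) gives $v_t\le CR_t$ on $\mathcal E_t$. On every sample path, (1) and (2) give
$$v_t\le\Omega^D\big(\bar Z_t+\lambda^{-1}\nabla\bar F^{(t)}(\beta^{(t)})\big)\le C\sqrt{R_t}\le C(1+R_t).$$
Thus $\mathbb Ev_t\le C(\mathbb ER_t+\mu_t)$.

Since $U_t\le\lambda\Omega(\beta^\star)v_t$ and $|U_t|=-U_t+2(U_t)_+$, the second inequality in (2) yields
$$W_t\,\mathbb E\big[Q_t(\beta^\star)+|U_t|\big]\le C(\rho_t+\omega_t)\le C_1\rho_t .\tag{7}$$
Apply Lemma A.1 to $Y_t=W_tU_t/C_1$, with
$$C_1\xi_s=-\theta_s^\star x_s^\top\beta^\star-\lambda\Omega(\beta^\star),\qquad C_1\zeta_s=-(\theta_s-\theta_s^\star)x_s^\top\beta^\star .$$
The $\xi_s$ are i.i.d., bounded and centred, and have positive variance by (H.3). By (1) and (7), $\sum_{s\le t}\omega_sc_s\le C\rho_t$.

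Multiply (4) by $\omega_i-\omega_{i-1}\ge0$, where $\omega_0=0$, and sum over $i\le t$. Using $\omega_s^2\le\ell_s\le\rho_s^2$,
$$J_t\le C\rho_t+C\sum_{i\le t}(\omega_i-\omega_{i-1})\log\frac{\rho_t}{\omega_i}\le C\rho_t+C\int_0^{\rho_t}\log\frac{\rho_t}u\,du\le C\rho_t.\qquad\square$$

**Proof of Theorem 3.2(ii).** Let $G$ bound $\|\theta_tx_t\|$, and let $\varepsilon=\mathbb E[P(a)-P^\star]\le C/T$. Optimality of $\beta_t$ gives
$$S_{t-1}=(\beta_t-a)/\gamma_t+\omega_t\lambda Z_t,$$
where $Z_t$ is a predictable subgradient at $\beta_t$ of $\Omega$ restricted to $\mathcal B$. With $g_t=\theta_tx_t+\lambda Z_t$, we have $S_t=S_{t-1}-\omega_tg_t$. Expanding $\|S_t\|^2$ and $\|S_{t-1}\|^2$ about $(\beta_t-a)/\gamma_t$ gives
$$\|S_t\|^2\le\|S_{t-1}\|^2-\frac{2\omega_t}{\gamma_t}\langle g_t,\beta_t-a\rangle+G^2\omega_t^2.\tag{8}$$

By strong convexity, $\mathbb E\langle g_t,\beta_t-a\rangle\ge\frac\alpha2\mathbb E\|\beta_t-a\|^2-\varepsilon$. Moreover $\|\beta_t-a\|^2/\gamma_t^2\ge\frac12\|S_t\|^2-G^2\omega_t^2$. Put $\sigma_t=\mathbb E\|S_t\|^2$. Since $\omega_t^2\le\ell_t'\le T\omega_t^2$, we obtain
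$$(1+2\omega_t^2/\ell_t')\,\sigma_t\le\sigma_{t-1}+K\omega_t^2,\qquad K=5G^2+\alpha T\varepsilon/2 .$$
As $\ell'_{t-1}\le\ell_t'+\omega_t^2$, induction gives $\sigma_t\le K\ell_t'$.

In (3), the first sum has expectation at most $W_t\varepsilon\le C\omega_t$. The maximum is at most
$$\sum_{s\le t}\omega_s\langle g_s,\beta_s-a\rangle+\max_{b\in\mathcal B}\langle S_t,b-a\rangle .$$
The last term has expectation at most $C\sqrt{\ell_t}\le C\rho_t$. By (8) and summation by parts, the sum has expectation at most
$$\frac K2\sum_{s=2}^t(\gamma_s-\gamma_{s-1})_+\ell'_{s-1}+\frac{G^2}2\sum_{s\le t}\gamma_s\omega_s^2\le C\sum_{s\le t}\Big(\omega_s-\omega_{s-1}+\frac{\omega_s^3}{\ell_s'}\Big).$$
Finally, $\sum_{s\le t}\omega_s^3/\ell'_s\le J_t+W_t/T\le J_t+\omega_t$, and $\omega_t\le\rho_t$. $\square$

**Proof of Corollary 3.3.** Take $\rho_t=(\sum_{s\le t}\omega_s^3)^{1/3}=W_t\|\eta^{(t)}\|_3$. Then $\ell_s=\rho_s^2$ and $J_t=\sum_{s\le t}(\rho_s^3-\rho_{s-1}^3)/\rho_s^2\le3\rho_t$, which proves the upper bound.

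For the converse, take the profile that is infinite before $t_0$ and equal to the left-hand side $\rho$ from $t_0$ on. Then $\rho^{-2}\sum_{t=t_0}^T\omega_t^3\le J_T\le C\rho$.

If $\mu_t=t^{-w}$, then $\eta_s^{(t)}=\mu_s\prod_{s<i\le t}(1-\mu_i)\ge\mu_t/2$ for $t-t^w/4\le s\le t$. Hence $\|\eta^{(t)}\|_3^3\ge t^{-2w}/32$, and in particular $\omega_T=o(W_T\|\eta^{(T)}\|_3)$. Since $W_t\|\eta^{(t)}\|_3$ increases to infinity, letting $T\to\infty$ in the converse gives $\sup_{t\ge t_0}\mathbb ER_t/\|\eta^{(t)}\|_3\ge c$ for every $t_0$. $\square$

**Proof of Corollary 3.4.** Let the profile equal $\rho\ge1$ on $\mathcal T_N$ and be infinite elsewhere. Then
$$J_T=N\sum_{i=0}^{T/N-1}\frac1{\rho^2+i}\in[\mathcal J,2\mathcal J],\qquad \mathcal J=\mathcal J(\rho;N,T)=N\log\Big(1+\frac T{N\rho^2}\Big).$$
The function $\mathcal J$ decreases in $\rho$. Substitution shows that $\mathcal J(\varrho;N,T)\asymp\varrho$ for $\varrho=\varrho(N,T)$, with absolute constants. This gives the upper bound. It also gives, for all real $N,T\geq1$ and with $c$ depending only on $C$,
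$$\mathcal J(\rho;N,T)\le C\rho\quad\Longrightarrow\quad\rho\ge c\,\varrho(N,T).\tag{9}$$
By Theorem 3.2(i), this applies to $\rho=1+\max_{t\in\mathcal T_N}t\,\mathbb ER_t$. The added $1$ is absorbed for large $T$, because $\varrho(N,T)\ge c\log T$. $\square$

**Proof of Proposition 3.5.** The functions $l_t$ are uniformly Lipschitz. The three-point inequality for the proximal step therefore gives, for $b\in\mathcal B$,
$$l_t(\beta_t)-l_t(b)\le\frac{\|\beta_t-b\|^2-\|\beta_{t+1}-b\|^2}{2\gamma_t}+C\gamma_t.\tag{10}$$
Put $u_t=\beta_t-\beta^\star$. Taking $b=\beta^\star$ yields $\mathbb E\|u_{t+1}\|^2\le(1-\alpha\gamma_t)\mathbb E\|u_t\|^2+C\gamma_t^2$. Since $\gamma_t-\gamma_{t+1}=o(\gamma_t^2)$, induction gives $\mathbb E\|u_t\|^2\le C\gamma_t$.

Let $h_s=\omega_s/\gamma_s$, which is nondecreasing, and let $h_0=0$. Subtract $\|\beta^\star-b\|^2$ from both squares in (10), multiply by $\omega_t$, and sum by parts. The maximum in (3) then has expectation at most
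$$C\sum_{s\le t}(h_s-h_{s-1})\sqrt{\gamma_s}+Ch_t\sqrt{\gamma_t}+C\sum_{s\le t}\omega_s\gamma_s.$$
Since $\gamma_s\le\omega_t/h_s$, the first two terms are at most $C\sqrt{\omega_th_t}=C\omega_t/\sqrt{\gamma_t}$. By Chebyshev's sum inequality, the last is at most $CW_tt^{-1}\sum_{s\le t}\gamma_s\le CW_t\gamma_t$. For $a=\beta^\star$, the first sum in (3) has nonpositive expectation.

It remains to change the anchor. By smoothness and (H.2),
$$\bar P^{(t)}(\bar\beta)-\bar P^{(t)}(\beta^\star)\le\langle\nu_t,\bar\beta-\beta^\star\rangle+C\|\bar\beta-\beta^\star\|^2+P(\bar\beta)-P^\star\le\|\nu_t\|^2+C(P(\bar\beta)-P^\star),$$
and $\mathbb E\|\nu_t\|^2\le C\mu_t$. $\square$

### A.3 Proofs for Section 4

#### A.3.1 Two lemmas

Fix $A$, and let $k=\max\{1,|A|\}$. With $H_{AA}^+$ the pseudo-inverse, write
$$\|u\|_H^2=u^\top Hu,\qquad [\![u]\!]^2=\mathbb E\|u\|_H^2,\qquad |g|_*^2=g_A^\top H_{AA}^+g_A .$$
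Almost surely $x_A$ lies in the range of $H_{AA}$, and so does the $A$-part of every sampled or expected gradient. For linear combinations $g$ of such gradients, and $u$ supported in $A$, we have $|\langle g,u\rangle|\le|g|_*\|u\|_H$ and $|Hu|_*=\|u\|_H$. Also $\|Hu\|_\infty\le\|u\|_H$ for every $u$.

**Lemma A.2.** *Let $b^\circ\in\mathcal B_A$, and let $z_s\in\mathcal B_A$ be predictable. Define $Y_t$ and the martingale $M_t$ by*
$$Y_t=\sum_{s\le t}\big[\nabla F(b^\circ)-(x_s^\top z_s-y_s)x_s\big]=M_t-H\sum_{s\le t}(z_s-b^\circ).\tag{11}$$
*Then $\mathbb E|M_t|_*^2\le Ckt$ and*
$$\mathbb E|Y_t|_*^2+2\sum_{s\le t}\mathbb E\langle Y_{s-1},z_s-b^\circ\rangle\le Ckt,$$
*where $C$ depends only on $\lambda$.*

**Proof.** We have $|x_s^\top z_s-y_s|\le1+B$ and $\mathbb E|x|_*^2=\operatorname{rank}H_{AA}\le k$. By Jensen's inequality, the increments of $Y$ and $M$ have second moment at most $Ck$ in $|\cdot|_*$. Now expand $|Y_s|_*^2$ and use $\mathbb E_{s-1}(Y_s-Y_{s-1})=-H(z_s-b^\circ)$. $\square$

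**Lemma A.3.** *Let $b^\circ$ minimize $F+\psi$ on $\mathcal B_A$, and let $\bar z=\mathrm{FTL}(\psi,d)$. Then, with $C$ depending only on $\lambda$,*
$$\tfrac12[\![\bar z-b^\circ]\!]^2\le\mathbb E(F+\psi)(\bar z)-(F+\psi)(b^\circ)\le Ck/d.$$

**Proof.** The excess of $F+\psi$ at $b$ equals $\frac12\|b-b^\circ\|_H^2+\mathcal D(b)$, where
$$\mathcal D(b)=\langle\nabla F(b^\circ),b-b^\circ\rangle+\psi(b)-\psi(b^\circ)$$
is convex and nonnegative on $\mathcal B_A$. Comparing the minimizer $z_s$ with $b^\circ$ gives $\langle Y_{s-1},z_s-b^\circ\rangle\ge(s-1)\mathcal D(z_s)$. Lemma A.2 therefore yields both
$$\mathbb E|Y_t|_*^2\le Ckt\qquad\text{and}\qquad\sum_{s\le d}(s-1)\mathbb E\mathcal D(z_s)\le Ckd.$$
The first bound, with (11) at $t=d$ and $t=\lfloor d/2\rfloor$, gives $[\![\bar z-b^\circ]\!]^2\le Ck/d$. The second gives $\mathbb E\mathcal D(\bar z)\le Ck/d$ by convexity. $\square$

#### A.3.2 Proof of Theorem 4.1(i)

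From now on, $Y_t$ and $M_t$ are defined by (11) with $z_s=\beta_s$ and $b^\circ=\beta^\star$. Thus $Y_t=t\lambda(\bar Z_t-Z^\star)$. With $\mathcal D(b)=\lambda(\|b\|_1-\langle Z^\star,b\rangle)\ge0$, we have
$$P(b)-P^\star=\tfrac12\|b-\beta^\star\|_H^2+\mathcal D(b),\qquad\mathcal L_t(b)=t\mathcal D(b)-\langle Y_t,b\rangle.\tag{12}$$

**The working set.** For bounded convex losses, exponential weights has regret at most $C\sqrt{T\log(2n+1)}$ against each of its $2n+1$ experts (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). As $\mathcal L_T$ is simple, the same holds against $\beta^\star$. Also $\mathbb E_{s-1}[l_s(\beta_s)-l_s(\beta^\star)]\ge\|\beta_s-\beta^\star\|_H^2$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$, Step 1 satisfies
$$\sum_{s\le T}\|\beta_s-\beta^\star\|_H^2+\|M_T\|_\infty\le C\sqrt{T\log(2nT)}.$$
For $T\ge C\log(2n)$, (11) then gives $\|\bar Z_T-Z^\star\|_\infty\le\Delta/3$. Consequently $k\le\kappa$, and $|Z_j^\star|\le1-\Delta/3$ outside $A$, so $\beta^\star\in\mathcal B_A$.

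Since $R_t(a,0)\le C$ always, the exceptional event contributes at most $C$ to $t\,\mathbb ER_t(a,0)$. We henceforth condition on such a set $A$. By Lemma A.3, $\varepsilon=\mathbb E[P(a)-P^\star]\le Ck/T$.

**Reduction to $A$.** For the squared loss, (3) reads
$$tR_t(a,0)\le\tfrac12\sum_{s\le t}\big(x_s^\top(\beta_s-a)\big)^2+\max_{b\in\mathcal V_{\{1,\dots,n\}}}X_t(b).$$
Let $\mathcal R_t$ be the right-hand side with the maximum restricted to $\mathcal V_A$. For a vertex $b\notin\mathcal V_A$, (12) gives
$$X_t(b)\le X_t(0)+B(\|Y_t\|_\infty-t\lambda\Delta/3)\le X_t(0)+C\|Y_t\|_\infty^2/t.$$
Azuma–Hoeffding gives $\mathbb E\|M_t\|_\infty^2\le Ct\log(2n)$. Hence
$$t\,\mathbb ER_t(a,0)\le\mathbb E\mathcal R_t+C\log(2n)+\frac Ct\Big[\!\!\Big[\sum_{s\le t}(\beta_s-\beta^\star)\Big]\!\!\Big]^2.\tag{13}$$

**Step 3a.** Put $u_t=\beta_t-a$, $\pi_t=\sum_bq_t(b)\le1$, and
$$\Phi_t=m\log\Big(1+\sum_{b\in\mathcal V_A}e^{(X_t(b)-h)/m}\Big).$$
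Then $\max_{\mathcal V_A}X_t\le h+\Phi_t$, and $\Phi_0\le3k$ because $|\mathcal V_A|\le3k$. The increments of $X_t(b)$ are bounded by $5B^2\le m$. From $e^z\le1+z+z^2$ for $|z|\le1$,
$$\Phi_t-\Phi_{t-1}\le\sum_bq_t(b)\,[l_t(a)-l_t(b)]+C\pi_t/m.$$
The conditional expectation of the sum is at most
$$-\langle H(a-\beta^\star+u_t),u_t\rangle+\mathcal D(a)\le-\tfrac12\|u_t\|_H^2+P(a)-P^\star.$$
Summing over time,
$$\mathbb E\mathcal R_t\le h+Ck+\frac Cm\sum_{s\le t}\mathbb E\pi_s.\tag{14}$$

The bound $\pi_s\le1$ would only give the rate $\sqrt T$, so we use Lemma A.2 to improve it. Since $e^{-h/(2m)}=1/m$, the quantity $z=(h/2-X_{t-1}(b))/m$ satisfies $q_t(b)\,mz\le z_+e^{-z}\le1$. Summing over $b$ and using (12),
$$\langle Y_{t-1},u_t\rangle\ge\sum_bq_t(b)X_{t-1}(b)-T\mathcal D(a)\ge\tfrac h2\pi_t-3k-T\mathcal D(a).$$
Moreover, $2\langle Y_{t-1},a-\beta^\star\rangle\ge-|Y_{t-1}|_*^2/T-T\|a-\beta^\star\|_H^2$. Insert both bounds in Lemma A.2 and use $T\varepsilon\le Ck$:
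$$\mathbb E|Y_t|_*^2+h\sum_{s\le t}\mathbb E\pi_s\le Ckt+\frac1T\sum_{s<t}\mathbb E|Y_s|_*^2.$$
By Gronwall's inequality, the left-hand side is at most $Ckt$ for $t\le T$. By (11), the last term of (13) is then at most $Ck$. Finally, (14) becomes
$$\mathbb E\mathcal R_t\le h+Ck+\frac{CkT}{mh}\le C\big[(kT\log(kT))^{1/3}+k\big].$$

**Step 3b.** Consider one block. Let $b_j$ minimize $\Psi_j=\mathcal L_{\tau-r_j}+r_jP$ on $\mathcal B_A$, with $b_0=\beta^\star$. Let $\delta M_j$ be the increment of $M$ during phase $j$. As $F$ is quadratic,
$$\Psi_{j+1}(b)=\Psi_j(b)-\tfrac{d_j}2\|b-a_j\|_H^2-\langle\delta M_j,b\rangle+\text{const}.\tag{15}$$
For $b\in\mathcal B_A$ we have $\Psi_j(b)\ge\Psi_j(b_j)+\frac{r_j}2\|b-b_j\|_H^2$. Add this inequality at $b=b_{j+1}$ to its analogue for $\Psi_{j+1}$ at $b=b_j$. With (15), the result is
$$r_{j+1}\|b_{j+1}-b_j\|_H\le d_j\|a_j-b_j\|_H+|\delta M_j|_*.$$

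Apply Lemmas A.2 and A.3 conditionally on the start of the phase. They give $\mathbb E|\delta M_j|_*^2\le Ckd_j$ and $[\![a_{j+1}-b_j]\!]^2\le Ck/d_j$. Since $r_j/3\le d_j\le r_{j+1}$,
$$[\![a_{j+1}-b_{j+1}]\!]\le[\![a_j-b_j]\!]+C\sqrt{k/r_j}.$$
The $r_j$ decrease geometrically and $[\![a_0-b_0]\!]^2\le Ck/T$. Therefore
$$[\![a_j-b_j]\!]+[\![b_{j+1}-b_j]\!]+[\![a_j-\beta^\star]\!]\le C\sqrt{k/r_j}.\tag{16}$$

Let $\Gamma_j=\Psi_j(a)-\Psi_j(b_j)$, so that $\mathbb E\Gamma_0=\tau\varepsilon\le Ck$. By (15),
$$\Gamma_{j+1}+\tfrac{d_j}2\|a_j-a\|_H^2\le\Gamma_j+\tfrac{d_j}2\|b_{j+1}-a_j\|_H^2+\langle\delta M_j,b_{j+1}-b_j\rangle+\langle\delta M_j,b_j-a\rangle.$$
The last term is centred. By (16), the two terms before it have expectation at most $Ck$. There are $O(\log(2\tau))$ phases, and the final $\Gamma_j$ differs from $\max_{\mathcal V_A}X_\tau$ by at most $C$. Hence $\mathbb E\mathcal R_\tau\le Ck\log(2\tau)$. Also, (16) gives $[\![\sum_{s\le\tau}(\beta_s-\beta^\star)]\!]\le C\sqrt{k\tau}$.

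Both quantities are subadditive over blocks. For $t\in\mathcal T_N$, the right-hand side of (13) is thus at most $C[Nk\log(2\tau)+\log(2n)]$. The algorithm selects the better of the two bounds, and $k\le\kappa$. $\square$

#### A.3.3 Proof of Theorem 4.1(ii)

Let $y=1$. Let the first $\kappa$ features be independent signs with mean $1/2$. The others vanish identically and can be ignored. Then
$$H=\tfrac34I+\tfrac14\mathbf 1\mathbf 1^\top,\qquad\beta^\star=\frac{\mathbf 1}{\kappa+3},\qquad Z^\star=\mathbf 1.$$

**The residual confines the coordinates on average.** If $\beta^{(t)}=0$, then $\bar F^{(t)}(\beta^{(t)})=1/2$. Otherwise $\bar F^{(t)}(\beta^{(t)})\ge\lambda^2/2$. So (2) gives $v_t\le32R_t$. Since $Y_{t,j}\le t\lambda v_t$ and $tU_t=\sum_jY_{t,j}/(\kappa+3)$,
$$tQ_t(\beta^\star)+\frac{\|Y_t\|_1}{\kappa+3}\le t\big(Q_t(\beta^\star)-U_t+2\lambda v_t\big)\le17tR_t+t\delta_t.\tag{17}$$

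The vector $H^{-1/2}x$ is isotropic and sub-Gaussian with an absolute constant. For $t\ge C\kappa$, the matrix $t^{-1}\sum_{s\le t}x_sx_s^\top$ therefore dominates $H/2$ with probability at least $1-2e^{-ct}$ (Vershynin, 2012, Theorem 5.39). On this event $\delta_t\le C\|\nu_t\|^2$, with $\nu_t$ as in Section A.2, and $\mathbb E\|\nu_t\|^2\le4\kappa/t$. Always $\delta_t\le3$. Thus $t\,\mathbb E\delta_t\le C\kappa$ for every $t$.

Put $\rho=C_2(\kappa+\max_{t\in\mathcal T_N}t\,\mathbb ER_t)$, which we may assume finite. For a large absolute constant $C_2\ge1$, (1) and (17) give
$$\sum_{s\le T}\mathbb E(\theta_s-\theta_s^\star)^2\le\rho,\qquad\frac{\mathbb E\|Y_t\|_1}{\lfloor\kappa/2\rfloor}\le\rho\quad(t\in\mathcal T_N).\tag{18}$$

**One control is shared among many walks.** For $i\le\lfloor\kappa/2\rfloor$, let $\chi_{s,i}=x_{s,2i-1}-x_{s,2i}$. These variables are orthogonal, with second moment $3/2$. Draw an index $I$ uniformly, independently of everything else, and add it to the filtration at time $0$. Then
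$$Y_{t,2I-1}-Y_{t,2I}=\sum_{s\le t}(\xi_s+\zeta_s),\qquad \xi_s=-\theta_s^\star\chi_{s,I},\quad\zeta_s=-(\theta_s-\theta_s^\star)\chi_{s,I}.$$
By (18), this walk obeys the profile equal to $\rho$ on $\mathcal T_N$ and infinite elsewhere.

We have $\mathbb E_{s-1}\xi_s=0$ and $|\xi_s|\le4$. Given $\chi_{s,i}\neq0$, the variable $-\theta_s^\star$ has mean $1-\frac{\kappa-2}{2(\kappa+3)}\ge\frac12$, so $\mathbb E_{s-1}\xi_s^2\ge3/8$. Since $\theta_s$ does not depend on $I$, Bessel's inequality gives
$$\mathbb E(\mathbb E_{s-1}\zeta_s)^2\le\frac{3}{2\lfloor\kappa/2\rfloor}\,\mathbb E(\theta_s-\theta_s^\star)^2.$$
As $\ell_s\ge\rho^2\ge\kappa$, it follows from (18) that $\sum_{s\le T}c_s\le C\rho/\kappa$.

Apply Lemma A.1 with $i=1$ and $t=T$, noting that $\ell_T=\rho^2\le\ell_1$. We obtain
$$\mathcal J(\rho/\kappa;\,N,\,T/\kappa^2)=\mathcal J(\rho;N,T)\le J_T\le C\rho/\kappa .$$
By (9), $\rho\ge c\,\kappa\,\varrho(N,T/\kappa^2)$. The term $C_2\kappa$ in $\rho$ is absorbed once $T/\kappa^2$ exceeds an absolute constant. $\square$
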